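# On the Error Floor of Optimal AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belanich and Ortiz proved that, from any start, the weighted errors of Optimal AdaBoost eventually stay above $2^{-(n+1)}$, where $n$ counts the dichotomies of the weak hypotheses on the data. We determine how far this floor can be raised. It is governed by the *Helly number* $k$, the largest size of a minimal subsample that no weak hypothesis fits. On **every** dataset, the best floor lies between $4^{-k}/k$ and $2^{1-k}$. For halfspaces in $\mathbb R^d$ and $m$ examples, this replaces $2^{-\Theta(m^d)}$ by $2^{-O(d)}$. For time averages we find the exact floor, which is that of the $k\times k$ identity matrix. Individual rounds can be exponentially worse: we construct tie-free cycles on which the error falls to $2^{-3k/2+O(\log k)}$. We also show that, for fixed $k$, the worst-case time to reach the floor from the uniform start is $(1+o(1))\ln\ln m/\ln\frac{k}{k-1}$.

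## 1 Introduction

Breiman (2000) pictured AdaBoost's mistake sets as a heap. Each set sinks until it is the lightest, and the algorithm then lifts its weight to one half. This paper asks how deep the heap can be.

### 1.1 What is known about the depth

In round $t$, Optimal AdaBoost selects a weak hypothesis of minimum weighted error $\epsilon_t$ and gives it the vote $\alpha_t=\frac12\ln\frac{1-\epsilon_t}{\epsilon_t}$ (Freund and Schapire 1997; Rudin et al. 2004). The update is singular at zero error, so a dynamical analysis needs a lower bound on $\epsilon_t$.

Belanich and Ortiz (2012, Theorem 4) supply one. Whatever the initial weights, the error is at least $2^{-(n+1)}$ after $n+1$ updates. This bound keeps the votes bounded and integrable in their convergence theory. We know of no better general bound. It deteriorates quickly with the sample size, because $n$ can have order $dm$ for decision stumps and $m^d$ for halfspaces.

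### 1.2 Our contributions

Let $\epsilon_\star$ be the best eventual floor that holds uniformly over initial weights. For $j\ge3$, let $\beta_j$ be the root in $(0,1/j)$ of
$$\beta(1-\beta)^{j-1}=2^{-j}.$$
The left side increases on this interval, and Bernoulli's inequality gives $2^{-j}<\beta_j<2^{1-j}$.

1. Every dataset satisfies $4^{-k}/k\le\epsilon_\star\le\beta_k$ (Theorem 1). So the Helly number determines the largest eventual vote, dataset by dataset, within a factor $2+o(1)$.
2. On every dataset, the least possible long-run average error is exactly $\beta_k$ (Theorem 2).
3. The worst-case wait for the floor is doubly logarithmic in $m$ from the uniform start, and we find its leading constant. From arbitrary starts it is linear in $m$ (Theorem 3).
4. The first two results suggest that $\epsilon_\star$ is always about $2^{-k}$. This fails by an exponential factor (Theorem 4).

We assume nothing about ties, non-expansion or convergence. We also answer questions of Belanich and Ortiz about the attracting set and its invariant measures (Corollary 1).

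### 1.3 Overview

Section 2 fixes notation. Section 3 finds cycles that are present in every dataset. Sections 4 and 5 treat the floor and the time needed to reach it. Section 6 constructs the deep cycles, and Section 7 closes. Appendix A discusses earlier work.

## 2 Technical preliminaries and notation

Index the examples by $[m]$. The *mistake set* of a hypothesis is the set of examples it misclassifies. We keep the two standing conditions of Belanich and Ortiz throughout.

**Condition 1 (Natural Class).** The class contains the constants and is closed under negation. No mistake set is empty.

**Condition 2 (Weak Learning).** For some $\gamma>0$, every distribution on $[m]$ gives weight at most $\frac12-\gamma$ to some mistake set.

**Definition 1 (Obstructions and the Helly Number).** An *obstruction* is an inclusion-minimal set of examples that meets every mistake set. The *Helly number* $k$ is the largest size of an obstruction.

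By minimality, each point $i$ of an obstruction $I$ has a mistake set that meets $I$ only at $i$. Applying Condition 2 to the uniform distribution on $I$ gives $|I|\ge3$. We will also use the following restatement of the definition:

$$\text{a set that contains no mistake set is disjoint from some obstruction.}\tag{1}$$

Obstructions depend only on the inclusion-minimal mistake sets. Let $n_0$ be the number of those sets. Our constructions specify them through the next lemma.

**Lemma 1 (Realizing a Set Family).** *Let $\mathcal C$ be a family of nonempty subsets of $[m]$. Suppose that three members are pairwise disjoint and that every member is disjoint from another. Then the minimal members of $\mathcal C$ are the minimal mistake sets of an instance satisfying Conditions 1 and 2.*

*Proof.* Label one of the three disjoint members positive and all other examples negative. For each member, take the hypothesis that errs exactly there. Add the negations and the constants. Every added mistake set contains a member of $\mathcal C$. Under any distribution, one of the three disjoint members has weight at most $1/3$. ∎

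## 3 Optimal AdaBoost as a dynamical system

### 3.1 The update and its floor

Let $\Delta^+$ be the set of distributions that give positive weight to every mistake set. From $w_t\in\Delta^+$, the algorithm selects a lightest mistake set $S_t$, using any fixed rule for ties, and sets $\epsilon_t=w_t(S_t)$. It multiplies the weights in $S_t$ by $q_t=(1-\epsilon_t)/\epsilon_t>1$ and normalizes. This defines the map $w_{t+1}=\mathcal A(w_t)$, which preserves supports.

Let $u_t$ be the weights when normalization is omitted. Write $Z_t=u_t([m])$ and $e_t=u_t(S_t)=\epsilon_tZ_t$. Then
$$Z_{t+1}=2(1-\epsilon_t)Z_t,\qquad u_{t+1}(S_t)=q_te_t=Z_{t+1}/2.\tag{2}$$
No coordinate of $u_t$ ever decreases, so $Z_t$ and $e_t$ are nondecreasing.

**Definition 2 (The Error Floor).** Put $f_t=\inf_{w_1\in\Delta^+}\epsilon_t$. This sequence is nondecreasing because $\mathcal A(\Delta^+)\subset\Delta^+$. The *floor* is $\epsilon_\star=\lim_t f_t$.

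### 3.2 Every obstruction carries a cycle

The cycles of the identity mistake matrix are known (Rudin et al. 2004; Belanich and Ortiz 2012). We observe that they occur inside every dataset.

**Lemma 2.** *An obstruction of size $j$ supports a cycle of period $j$ with constant error $\beta_j$. The map $\mathcal A$ is continuous at the points of this cycle.*

*Proof.* Put $\beta=\beta_j$ and $\varphi=2(1-\beta)>1$, so that $\beta\varphi^{j-1}=1/2$. Give the points of the obstruction the weights $\beta,\beta\varphi,\dots,\beta\varphi^{j-1}$. Their sum is $(\varphi/2-\beta)/(\varphi-1)=1$.

The lightest mistake sets are those that meet the obstruction only in its lightest point. Each of them sends that point's weight to $1/2$ and divides the other weights by $\varphi$. This is a cyclic shift.

At nearby distributions, every minimizer is one of these same sets. Their updates are continuous and agree at the cycle point, which proves continuity. ∎

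**Corollary 1 (The Attracting Set Is Never Empty).** *The set $\Omega_\infty^+=\bigcap_t\mathcal A^t(\Delta^+)$ is nonempty. It carries an explicit ergodic invariant measure, namely the uniform measure on any cycle from Lemma 2.*

Belanich and Ortiz (2012, Condition 4) assume nonemptiness, and their 2015 note (Conjecture 3) asks for a constructed invariant measure. They also ask whether the system is always uniquely ergodic up to permuting the examples. On $\Delta^+$ it is not. Their six-point classroom example has the obstructions $\{3,4,5\}$ and $\{1,2,3,4\}$, whose cycles have different errors.

## 4 The Helly number determines the floor

### 4.1 Small errors cannot persist

**Lemma 3 (A Square-Root Inequality).** *For every start in $\Delta^+$ and every $t$,*
$$\epsilon_{t+k}\ge 2^{-k}\sqrt{\epsilon_t/k}.$$

*Proof.* We may take $t=1$ and $Z_1=1$. Write $e=e_{k+1}$. For $2\le r\le k+1$, let $R_r=S_r\cap(S_1\cup\dots\cup S_{r-1})$, and let $R=\bigcup_rR_r$.

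An obstruction has at most $k$ points and meets each of $S_1,\dots,S_{k+1}$. One of its points therefore lies in two of these sets, and hence in $R$. By (1), $R$ contains a mistake set. Thus $\epsilon_1\le u_1(R)$.

For $s\le k$, equation (2) gives $q_s=Z_{s+1}/(2e_s)\ge(1-\epsilon_1)/e$. Every point of $R_r$ has been multiplied by such a factor before round $r$, and $u_r(R_r)\le e$. So $u_1(R_r)\le e^2/(1-\epsilon_1)$.

Finally, $e=\epsilon_{k+1}Z_{k+1}\le2^k(1-\epsilon_1)\epsilon_{k+1}$. Summing over $r$ gives $\epsilon_1\le k4^k\epsilon_{k+1}^2$. ∎

We also need a bound that does not depend on the start. The next lemma refines the pigeonhole argument of Belanich and Ortiz.

**Lemma 4.** *If $t>m$, then $\epsilon_t\ge2^{-m}/m$. If $t>n_0$, then $\epsilon_t\prod_{j=1}^{n_0-1}(1-\epsilon_{t-j})\ge2^{-n_0}$.*

*Proof.* In each round $r\in[t-m,t]$, mark a heaviest point of $S_r$. Two rounds $r<r'$ mark the same point. By (2),
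$$e_t\ge e_{r'}\ge Z_{r+1}/(2m)\ge2^{-m}Z_t/m.$$

For the second claim, mark a minimal mistake set inside $S_r$ in each round $r\in[t-n_0,t]$. By optimality it carries all the weight of $S_r$. A repeated mark gives $e_t\ge Z_{t-n_0+1}/2$, which is the claim by (2). ∎

### 4.2 Putting the bounds together

**Theorem 1 (The Floor Is $2^{-\Theta(k)}$ on Every Dataset).** *We have*
$$\max\{4^{-k}/k,\ \beta_{n_0}\}\ \le\ \epsilon_\star\ \le\ \beta_k.$$
*The same bounds hold if only strictly positive initial weights are allowed.*

*Proof.* Lemma 4 gives $\epsilon_\star>0$. Taking infima and limits in Lemmas 3 and 4 gives
$$\epsilon_\star^2\ge4^{-k}\epsilon_\star/k,\qquad \epsilon_\star(1-\epsilon_\star)^{n_0-1}\ge2^{-n_0}.$$
These yield the two lower bounds.

Lemma 2, applied to a largest obstruction, gives the upper bound. By continuity, for each fixed $t$, positive starts near that cycle have $\epsilon_t$ arbitrarily close to $\beta_k$. ∎

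When the minimal mistake sets are pairwise disjoint, $n_0=k$ and the bounds coincide. So $\beta_{n_0}$ is the best possible bound in terms of $n_0$.

The *hollow star number* $k_o$ of a hypothesis class is the supremum of the sizes of its finite minimal unrealizable samples (Bousquet et al. 2020).

**Corollary 2 (Which Classes Have a Floor).** *Let a class contain the constants, be closed under negation, and have $k_o\ge3$. The infimum of $\epsilon_\star$ over its datasets is positive if and only if $k_o<\infty$. In that case the infimum lies in $[4^{-k_o}/k_o,\ \beta_{k_o}]$.*

*Proof.* Every dataset has $k\le k_o$. Conversely, a minimal unrealizable sample of size $j\ge3$ satisfies Conditions 1 and 2 and has Helly number $j$. Apply Theorem 1. ∎

Halfspaces in $\mathbb R^d$ have $k_o=d+2$, by Kirchberger's theorem (see Bousquet et al. 2020). Their floor is therefore at least $4^{-d-2}/(d+2)$ for every sample size.

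Decision stumps in dimension $d\ge2$ have $2d\le k_o\le3d$. For the upper bound, three points rule out all stumps on one coordinate. For the lower bound, let $v_j$ be the all-ones vector with coordinate $j$ set to zero, and label each $v_j$ positive and each $-v_j$ negative. Every stump on coordinate $j$ errs on $v_j$ or $-v_j$, and the thresholds $\pm\frac12$ each give just one of these errors.

### 4.3 Time averages have an exact floor

Put $\psi(\epsilon)=-\ln\big(2^k\epsilon(1-\epsilon)^{k-1}\big)$.

**Lemma 5 (An Error Budget).** *For all $s\le t$, we have $\sum_{r=s}^t\psi(\epsilon_r)\le k\ln(1/\epsilon_s)$.*

*Proof.* Consider the points with $w_s(i)=0$ or $w_s(i)<\epsilon_sw_{t+1}(i)$. Their total $w_s$-weight is less than $\epsilon_s$, so they contain no mistake set. By (1), some obstruction $I$ avoids them.

Every $S_r$ meets $I$, and $|I|\le k$. Hence
$$\ln\frac1{\epsilon_s}\ge\frac1{|I|}\sum_{i\in I}\ln\frac{w_{t+1}(i)}{w_s(i)}\ge\sum_{r=s}^t\Big(\frac{\ln q_r}k-\ln\big(2(1-\epsilon_r)\big)\Big)=\frac1k\sum_{r=s}^t\psi(\epsilon_r).\qquad∎$$

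**Theorem 2 (The Identity Cycle Is Extremal on Average).** *Every start in $\Delta^+$ satisfies*
$$\liminf_T\frac1T\sum_{t\le T}\epsilon_t\ge\beta_k,\qquad\limsup_T\frac1T\sum_{t\le T}\alpha_t\le\frac12\ln\frac{1-\beta_k}{\beta_k}.$$
*On every dataset, some start attains both bounds.*

*Proof.* The function $\psi$ is convex. It decreases strictly on $(0,\beta_k]$ and vanishes at $\beta_k$. As a function of $\alpha$ it equals $2\alpha-k\ln2+k\ln(1+e^{-2\alpha})$, which is also convex. Both bounds follow from Lemma 5 with $s=1$ and Jensen's inequality. Lemma 2 gives equality. ∎

## 5 Reaching the floor takes doubly logarithmic time

Call a round *low* if $\epsilon_t<4^{-k}/(2k)$. Write $\rho=1-1/k$.

**Theorem 3 (The Last Low Round).** *Fix $k\ge3$, and consider datasets with Helly number $k$ and at most $m$ examples, repetitions allowed.*

1. *From the uniform start, the latest possible low round is $(1+o(1))\ln\ln m/\ln(1/\rho)$ as $m\to\infty$.*
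2. *From arbitrary starts, it lies between $\lfloor(m-1)/k\rfloor$ and $m+O(k\log m)$.*

*Proof.* **Upper bounds.** Put $L_t=\log_2(1/\epsilon_t)$. Fix $t$, and let $G_s=\sum_{r=s}^t(L_r-k)-k^2$. Lemma 5 gives $G_s\le k(L_s-k)$. For $s<t$, the right side equals $k(G_s-G_{s+1})$, so $G_{s+1}\le\rho G_s$. Therefore
$$L_t\le k^2+k+k\rho^{t-1}L_1.$$

Once $t\ge1+\ln L_1/\ln(1/\rho)$, the quantity $L_t-2k-\log_2k$ is at most $k^2$. By Lemma 3, this bound halves every $k$ rounds. After $k\lceil2\log_2k\rceil$ further rounds, no round is low.

The uniform start has $L_1\le\log_2m$. For an arbitrary start, begin the argument at round $m+1$, where Lemma 4 gives $L_{m+1}\le2m$.

**The dataset for the lower bounds.** Fix $T\ge1$. Define
$$\ell_T=T+3k+10,\qquad \ell_t=\lceil(\ell_{t+1}+5)/\rho\rceil\quad(1\le t<T),\qquad N=\sum_{t=1}^T\ell_t,$$
$$a_t=t+\sum_{r>t}\ell_r,\qquad b_t=N+t+1-\ell_t.$$

Take $T$ disjoint blocks, each divided into $k$ cells. In block $t$, one cell $X_t$ has $2^{a_t}$ examples, and each other cell has $2^{b_t}$. We have $a_t<b_t$, and $b_t$ increases strictly. So the blocks hold at most $k2^{b_T+1}<2^N$ examples. Add examples outside the blocks to bring the total to $2^N$.

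Apply Lemma 1 to the family of all unions of one cell from each block. An obstruction consists of one point from each cell of a single block, so the Helly number is $k$. Start from $u_1\equiv1$. Each round multiplies one lightest cell in every block by $q_t$.

**The trajectory.** Let $Q_t=q_1\cdots q_t$. We prove by induction on $t\le T$ that round $t$ selects $X_r$ for every $r\ge t$, and that
$$\epsilon_t\le2^{3-\ell_t},\qquad 2^{N+t-3}\le2^{a_t}Q_t\le2^{N+t}.\tag{3}$$
The bounds on $Q_t$ hold at $t=0$, because $a_0=N$.

Assume the claims before round $t$. Then $v=u_t(X_t)=2^{a_t}Q_{t-1}$ lies in $[2^{b_t}/16,\ 2^{b_t}/2]$. For $r\ge t$, the cell $X_r$ weighs $2^{a_r-a_t}v\le4^{t-r}v$, and the other cells of its block still weigh $2^{b_r}$. So $X_r$ is selected.

In any block $r$, the product of the $k$ cell weights is $2^{p_r}Q_{t-1}$, where $p_r=a_r+(k-1)b_r$. We have
$$p_{r+1}-p_r=k+(k-1)\ell_r-k\ell_{r+1}\ge6k.$$
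The product in block $t$ is at most $(16v)^k$. Hence, for $r<t$, the lightest cell of block $r$ weighs at most $16\cdot64^{r-t}v\le4^{r-t}v$. Summing over blocks gives $v\le e_t\le2v\le2^{b_t}$.

Since $\sum_r2^{3-\ell_r}<1/2$, equation (2) gives $Z_t\ge2^{N+t-2}$, and the bound on $\epsilon_t$ follows. In turn $2^{N+t-1}\le Z_{t+1}\le2^{N+t}$. The identity $2^{a_t}Q_t=q_tv=(Z_{t+1}/2)(v/e_t)$ completes the induction.

**Counting.** By (3), round $T$ is low. The recursion gives $\ell_t+9(k-1)\le(\ell_{t+1}+9(k-1))/\rho$, so $N\le4k\ell_T\rho^{-T}$. Thus $\ln\ln2^N\le T\ln(1/\rho)+O_k(\log T)$, which proves Part 1.

For Part 2, merge each cell into one weighted example, and do the same with the examples outside the blocks. This leaves $kT+1$ examples and the same errors. ∎

## 6 Cycles that fall exponentially below the identity cycle

**Theorem 4 (The Floor Can Be $2^{-3k/2}$).** *There is a constant $C$ such that, for arbitrarily large $k$, some dataset with Helly number $k$ and $O(k^5)$ examples has a cycle with these properties. All weights are positive, the lightest mistake set is unique in every round, and*
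$$\min_t\epsilon_t\le k^C\,2^{-3k/2}.$$

We prescribe the errors and then build the data. It helps to view round $t$ as a job of length $\log q_t$, and an example as a machine whose clock shows $\log u_t(i)$. Misclassifying the example runs the job on that machine.

To force the algorithm's choice in round $s$, we need a small team of examples that are heavy in that round and together run all the other jobs. The size of the teams controls the Helly number. We will fit jobs of length nearly $3h$ into teams of size about $2h$.

### 6.1 The prescribed errors

Let $h$ be a sufficiently large multiple of $6$. Put $P=h^4$ and $g=\lceil20\log_2h\rceil$. Define a $P$-periodic sequence on $\mathbb Z$ by
$$\ell_t=\begin{cases}h+t,&0\le t<2h\quad(\textit{dive rounds}),\\2h-g-(t\bmod2),&2h\le t<P\quad(\textit{ordinary rounds}).\end{cases}$$
Then $h\le\ell_t<3h$, and $M_t=t-\ell_t$ is nondecreasing. We have $M_t=-h$ for $0\le t<2h$, and $M_t-g\ge t-2h$ in ordinary rounds.

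For $b\in[2^{1-2/h},2^{1-1/h}]$, set $q_t=b^{\ell_t}$ and $\epsilon_t=1/(1+q_t)$. Define $Z_t$ and $e_t$ by (2), with $Z_0=1$. Since $\epsilon_t\le2^{2-h}$, we have
$$1+1/h\le\log_b(Z_{t+1}/Z_t)\le1+3/h.$$
The number $K=\log_bZ_P$ is continuous in $b$ and changes by about $h^3$ across the interval. Fix $b$ so that $K$ is an integer. Then $P\le K\le2P$. Since $e_t=Z_{t+1}/(2q_t)$, for $r\le t$ we get
$$M_t-M_r+\frac{t-r}h\le\log_b\frac{e_t}{e_r}\le M_t-M_r+\frac{3(t-r)}h.\tag{4}$$

### 6.2 Examples with periodic weights

We specify an example $i$ by an *anchor* round $s$, a coefficient $c_i>0$, and a $P$-periodic set $A_i$ of rounds within one residue class modulo $3$. Its weights satisfy $u_s(i)=c_ie_s$. They are multiplied by $q_t$ in the rounds $t\in A_i$ and are otherwise unchanged.

Call $A_i$ *admissible* if:

- the lengths in one period of $A_i$ sum to $K$, so that $u_t(i)/Z_t$ is periodic; and
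- $u_t(i)\le c_ib^{-g}e_t$ for every $t\in A_i$ with $t\not\equiv s\pmod P$.

Admissibility does not depend on $c_i$.

**Lemma 6 (Completing a Schedule).** *Let $p$ be an integer with $0\le p\le\ell_s-h/2$. Let $B\subset[s,s+P-p)$ be nonempty and lie in one residue class modulo $3$. Suppose that $\sum_{t\in B}\ell_t\le P-h^3/4$ and*
$$M_s+\sum_{r\in B,\ r<t}\ell_r\le M_t-g\qquad\text{for all }t\in B\setminus\{s\}.\tag{5}$$
*Then $B$ extends to an admissible set $A$ with anchor $s$ that avoids $[s-p,s)$ and contains $s$ only if $B$ does.*

*Proof.* Divide the rounds before $s+P-p$ into groups of six, numbered backward from $1$. Treat the groups in that order. If a group misses $B$, add the shorter of its two rounds in the required residue class. Stop just before the total length would exceed $K$.

Each treated group contains a chosen round. So at most $K/h\le2P/h$ groups are treated, and the process stops well before reaching $s$. The remaining shortfall is below $3h$, and at least $h^2/12-1$ rounds have been added.

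At most $h$ treated groups contain a dive round. In every other group, the two eligible rounds have opposite parity, so their lengths differ by one. Switch enough added rounds to their longer alternatives to make the total exactly $K$. Extend the set periodically.

Consider $t\in A$ with $s<t<s+P$. If $t$ precedes the treated groups, the required weight bound follows from (5) and (4). If $t$ lies in group $j$, at least $j-1$ rounds of $A$ lie strictly between $t$ and $s+P$. Working backward from $u_{s+P}(i)=c_ie_{s+P}$ and using (4), we obtain
$$\log_b\frac{u_t(i)}{c_ie_t}\le\Big(1+\frac3h\Big)(p+6j)-\ell_s-(j-1)h\le9+9j-\frac h2-(j-1)h\le-g.\qquad∎$$

In scheduling terms, (5) says that if the jobs of $B$ run consecutively from time $M_s$, each job $t\ne s$ starts by $M_t-g$. Every job $t$ then finishes by time $t$.

### 6.3 Leaders and teams

For each round $s$ modulo $P$, Lemma 6 provides a *leader* $x_s$ with anchor $s$, as follows.

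- If $s$ is ordinary, take $B=\{s\}$ and $p=3g$.
- If $0\le s<2h$, take $B=\{s,s+2h,\dots,s+P-2h\}$ and $p=s$.

In the second case (5) holds by induction, because each later job $t$ is ordinary and its predecessor finishes by $t-2h\le M_t-g$.

Every set $B$ in this subsection has at most $P/(2h)+2$ jobs, at most two of which are dive jobs. Its total length is therefore at most $P-gh^3/2+10h$, as Lemma 6 requires.

We now add *guards*. These are examples with coefficient $2$, built with $p=0$, whose sets do not contain their anchors.

**Lemma 7 (Small Teams Cover All Other Rounds).** *For each $s$ there is a team $J_s$, made of leaders and at most $2h$ guards anchored at $s$, with these properties.*

1. *Every round $t\not\equiv s\pmod P$ belongs to $A_i$ for some $i\in J_s$.*
2. *The team has at most $2h/3+3g$ members in each residue class modulo $3$.*
3. *If all leader coefficients lie in $[1-h^{-4},1]$, then $u_s(i)>e_s$ for every $i\in J_s$.*

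*Proof.* **Dive rounds.** For $0\le s<2h$, take the other $2h-1$ dive leaders and one guard with $B=\{s+2h,\dots,s+P-2h\}$. This set satisfies (5) because the leader's set does. Parts 1 and 2 follow.

**Ordinary rounds.** Represent $s$ in $[2h-P,0)$. Let $a$ be the smaller of $0$ and the least multiple of $3$ that exceeds $s+2g$. Then $s<a\le s+3g$. Since $M_s\le s-2h+g+1$, we have
$$M_s\le a-2h-g\quad\text{if }a<0,\qquad M_s\le-h-g\quad\text{if }a=0.\tag{6}$$

Put the leaders $x_t$ with $s<t<a$ in the team. Divide the rounds of $[a,s+P)$ into $2h$ chains, one for each guard. The first jobs of the chains are $a,\dots,a+2h-1$. Each later job $t$ follows job $t-2h$, with one exception. Let $y=(-a)\bmod 2h$. If $y<h$, then for each $0\le j<y$ we exchange two predecessors:
$$\text{job }2h-y+j\text{ follows job }j,\qquad\text{job }2h+j\text{ follows job }j-y.$$
The exchange lets a short dive job and a long one share a machine. Since $3\mid y$, each chain stays in one residue class, and each class receives $2h/3$ chains.

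We check (5) by induction on $t$.

- First jobs satisfy it by (6) and the monotonicity of $M$.
- A later ordinary job $t$ follows a job $r\le t-2h$, which finishes by $r\le M_t-g$.
- A dive job that is not first occurs only when $a<0$. The jobs in $[a,-y)$ then form complete layers of $2h$ ordinary jobs, possibly none. By (6), every chain has finished them by time $-y-2h-g$. A dive job $t<2h-y$ comes next on its chain. A dive job $t=2h-y+j$ waits for one further job, which is the ordinary job $j-y$ if $y\ge h$ and the dive job $j$ if $y<h$. In both cases that job has length at most $h+y$. So every dive job starts by $-h-g=M_t-g$.

Lemma 6 now supplies the guards, and Parts 1 and 2 follow.

**Weights.** A guard has weight $2e_s$ in round $s$. A team leader $x_t$ with $t>s$ is unchanged during $[s,t)$, by the choice of $p$. By (4), its weight is at least $(1-h^{-4})b^{1/h}e_s>e_s$. The remaining leaders have $0\le t<s<2h$ and have already been multiplied by $q_t\ge b^h$. By (4), their weights are at least $(1-h^{-4})b^{h-6}e_s>e_s$. ∎

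### 6.4 Putting everything together

*Proof of Theorem 4.* The dataset consists of all leaders and guards, so $m\le(2h+1)P\le3h^5$. Put $S_t=\{i:t\in A_i\}$.

**Exact weights.** We choose the leader coefficients so that $u_t(S_t)=e_t$ for every $t$. The only member of $S_t$ anchored at $t$ is $x_t$. By admissibility, the equations have the form
$$c_{x_t}=1-\sum_{i\in S_t\setminus\{x_t\}}\theta_{ti}c_i,\qquad0\le\theta_{ti}\le b^{-g}\le h^{-10}.$$
The right side defines a contraction of the cube $[1-h^{-4},1]^P$ into itself. Take its fixed point.

The total weight $U_t=u_t([m])$ now satisfies $U_{t+1}-U_t=(q_t-1)e_t=Z_{t+1}-Z_t$. So $U_t-Z_t$ is constant. It is also multiplied by $b^K>1$ over each period, so it is zero. Thus $w_t=u_t/Z_t$ is a periodic sequence of positive distributions, and it follows the AdaBoost update for the sets $S_t$.

**The hypotheses.** For $\sigma\in\{0,1,2\}$, let $V_\sigma$ be the set of examples with residue $\sigma$. The *menu* $(s,\sigma)$ consists of the singletons from $J_s\cap V_\sigma$, together with the set $S_s$ if $s\equiv\sigma\pmod3$. Let $\mathcal C_\sigma$ consist of the subsets of $V_\sigma$ that contain an item of the menu $(s,\sigma)$ for every $s$.

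By Part 1 of Lemma 7, $S_t\in\mathcal C_{t\bmod3}$. The sets $V_\sigma$ are disjoint, so Lemma 1 applies to $\mathcal C_0\cup\mathcal C_1\cup\mathcal C_2$.

Every mistake set contains either $S_s$ or a member of $J_s$. By Part 3 of Lemma 7 and the positivity of the weights, $S_s$ is the unique lightest mistake set in round $s$. Hence $(w_t)$ is a tie-free cycle of Optimal AdaBoost.

**The Helly number.** Let $I$ meet every mistake set. For each $\sigma$, there is a menu $(s,\sigma)$ all of whose items meet $I$. Otherwise, the union of one missed item from each menu would be a member of $\mathcal C_\sigma$ disjoint from $I$.

Keep one point of $I$ for each item of these three menus. The resulting subset still meets every mistake set. By Part 2 of Lemma 7, $k\le2h+9g+3$.

Finally, $\epsilon_{2h-1}\le b^{1-3h}\le2^{7-3h}$. Errors on a cycle are at least $\epsilon_\star\ge4^{-k}/k$, which forces $k\ge h$. Hence $g=O(\log k)$, $m=O(k^5)$ and $3h\ge3k/2-O(\log k)$. ∎

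**Remark.** We do not claim that this cycle is attracting. Because it has no ties, a sufficiently close rational start follows it for any prescribed number of periods. Repeating examples turns that start into the uniform one without changing $k$.

## 7 Closing remarks

### 7.1 Discussion

Like the bound it sharpens, Theorem 1 concerns guarantees that are uniform over initial weights. One particular run may stay far above the floor.

The VC dimension cannot replace the Helly number. The family of $m$ singletons, completed by Lemma 1, has VC dimension at most $3$ and floor below $2^{1-m}$. The datasets of Section 5 with $k=3$ have VC dimension at least $T$ and floor at least $1/192$.

### 7.2 Future work

The ratio $\log_2(1/\epsilon_\star)/k$ tends to $1$ for identity matrices. Theorems 1 and 4 place the limit superior of its worst-case value in $[3/2,2]$. We have not determined that constant. We also do not know whether halfspaces or stumps admit a constant greater than $1$.

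### 7.3 Summary of contributions

The exponent $n+1$ in the error bound of Belanich and Ortiz can be lowered to $2k+\log_2k+1$, and on no dataset can it be lowered to $k-1$. Some datasets require $3k/2-O(\log k)$. The floor for time averages is exactly $\beta_k$, and the worst-case waiting time from the uniform start is determined to leading order.

## Appendix A. This work in context

### A.1 Related work on AdaBoost

The closest result is Theorem 4 of Belanich and Ortiz (2012). Our proofs do not use their convergence theorems. Rudin et al. (2004) introduced the dynamical view and studied the identity cycles that appear in Lemma 2.

Rätsch and Warmuth (2005) and Rudin et al. (2007) relate the weighted errors to the limiting margin. Theorem 2 is close in spirit to those relations. The additional feature of Lemma 5 is that its right side depends only on $k$ and the current error, which is what allows the iteration in Theorem 3.

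Wang (2026) shows that a trajectory need not approach a cycle. This is compatible with Corollary 1, whose cycles may lie on the boundary of the simplex and need not attract. Wang also uses repeated examples to obtain a uniform start.

### A.2 Ideas taken from elsewhere

Our Helly number is the restriction to one labeled sample of the coVC dimension of Kane et al. (2019), which Bousquet et al. (2020) call the dual Helly number. The first step of Lemma 3 is their projection property, a form of the near-unanimity principle of Baker and Pixley (1975). Tracking the weights of a small set that is hit in every round, as in Lemma 5, is the central idea of Clarkson's (1995) reweighting analysis.
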